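# Lower Bounds for Reweighted Least Squares on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively reweighted least squares (IRLS) for outlier-robust orthogonal regression solves a global optimization problem over a manifold in every iteration, yet its known convergence rate is only that of gradient descent. We determine how far this rate can be improved in the worst case. With smoothing parameter $\delta$, IRLS can need order $1/(\delta\epsilon^2)$ iterations to reach gradient norm $\epsilon$, even on a curve of bounded curvature with a constant number of data points. This matches an upper bound that does not depend on the manifold. We then consider all randomized methods that access the manifold only through weighted least squares solves. When the curvature and the number $L$ of points are unrestricted, none of them improves that upper bound by more than a constant factor. At fixed accuracy, with unrestricted curvature and $2^{-L}\le\delta\le2^{-\sqrt L}$, the optimal number of solves lies between $2^{\Omega(\sqrt L)}$ and $2^{O(\sqrt L\log L)}$.

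## 1 Introduction

Let $\mathcal Y=[y_1,\dots,y_L]\in\mathbb R^{D\times L}$ have unit columns, and let $\mathcal M$ be a smooth compact submanifold of $\mathbb S^{D-1}$. The paper *Outlier-Robust Orthogonal Regression on Manifolds*, cited here as [OR²], minimizes $\|\mathcal Y^\top b\|_1$ over $\mathcal M$. We study the smoothed problem

$$\min_{b\in\mathcal M}\ H(b):=\sum_{j=1}^L h(y_j^\top b),\qquad h(r):=\begin{cases}|r|&|r|>\delta,\\ \tfrac12(r^2/\delta+\delta)&|r|\le\delta,\end{cases}\tag{1}$$

given an exact solver for weighted least squares:

$$\mathrm{WLS}(w)\in\operatorname*{argmin}_{b\in\mathcal M}\sum_{j=1}^L w_j(y_j^\top b)^2,\qquad w\ge0.\tag{2}$$

Theorem 5 of [OR²] shows that $K$ iterations of IRLS reach a Riemannian gradient norm of at most $\sqrt{2\sigma H(b_0)/(K+1)}$, where $\sigma$ depends on $\mathcal M$, $\mathcal Y$ and $\delta$. Its proof credits each global solve with the progress of a single gradient step. This suggests two routes to a stronger result.

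**A Better Analysis.** Approximating the $\ell^1$ loss calls for a tiny $\delta$, and the constant $\sigma$ in that proof grows like $1/\delta$. One might expect this factor to disappear when the dimension and the curvature are bounded.

**Better Weights.** A solver for (2) accepts any weights, including annealed weights, extrapolated weights and random subsets. One might expect some rule to exploit the global solver better than IRLS does.

**Contributions.** We give the worst-case limits of both routes.

- *IRLS*: The rate holds with the explicit constant $\|\mathcal Y\|_2^2/\delta$ on every manifold (Theorem 1). The resulting count of order $1/(\delta\epsilon^2)$ is attained, for all small $\delta$ and $\epsilon$, on a curve of bounded curvature in a fixed dimension. If the manifold may have two components, it is attained even under the recovery condition of [OR²] (Theorem 2).
- *Arbitrary weights*: Over manifolds of unrestricted curvature, accessed only through (2), no randomized method with $K$ solves beats the bound of Theorem 1 by more than a constant factor. For any fixed $\eta>0$, instances with $O(K^\eta)$ points already show this (Theorem 3).
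- *Few points*: A multiscale rule needs only $(2L\epsilon^{-1}\log(2/\delta))^{O(\sqrt L)}$ solves (Theorem 4). For fixed $L$ and $\epsilon$, this replaces $1/\delta$ by a power of $\log(1/\delta)$. At fixed accuracy and for $2^{-L}\le\delta\le2^{-\sqrt L}$, the bound is optimal up to a factor $\log L$ in the exponent (Corollary 5).

## 2 Prior Art: Rates and Lower Bounds

**Reweighting.** The closest results are the sublinear upper bounds for IRLS on manifolds in [OR²] and Peng & Vidal (2023). Lerman et al. (2025) prove global convergence for subspace recovery under assumptions on the data. Graduated non-convexity (Yang et al., 2020) is a popular alternative that also treats (2) as a black box.

On the negative side, Chin et al. (2018) and Antonante et al. (2020) prove hardness of *global* robust fitting, which does not imply hardness of finding critical points. Kümmerle et al. (2026) bound the progress of one step of a particular IRLS variant for nuclear norm minimization. We know of no earlier lower bound for (1) that covers all choices of weights.

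**Oracle Complexity.** Carmon et al. (2020) show that $\epsilon^{-2}$ queries are necessary for smooth non-convex minimization in high dimension. Their oracle is local, whereas (2) searches the whole feasible set. Slow examples for the difference-of-convex algorithm, a relative of IRLS, are free to choose the objective (Abbaszadehpeivasti et al., 2024; Gratton & Toint, 2026). Here the loss is prescribed.

**Borrowed Ideas.** The variational form of $h$ is classical (Black & Rangarajan, 1996). Our slow curve uses the snowflake embedding of Assouad (1983). Theorem 3 combines a chain that reveals a few hidden vectors per query, as in Carmon et al. (2020), with a counter on geometrically separated scales, in the spirit of Skopalik & Vöcking (2008). Grouping variables by magnitude and freezing the large ones, as Algorithm 2 does, appears in Caragiannis et al. (2011).

## 3 Formulation

### 3.1 Set Up: Oracle Model and Notations

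Throughout, $0<\delta\le1$. A *reweighting method* receives $\mathcal Y$, $\delta$, $\epsilon$ and a point $b_0\in\mathcal M$. It calls (2) with adaptively and possibly randomly chosen weights, and then outputs a vector. Its computation is unlimited, but it has no other access to $\mathcal M$. The oracle decides how to break ties.

We call $b\in\mathcal M$ an *$\epsilon$-solution* if

$$\|\operatorname{rgrad}H(b)\|\le\epsilon\qquad\text{and}\qquad H(b)\le H(b_0).$$

*Remark 1.* Every IRLS iterate meets the second requirement. Its purpose is to exclude answers such as a maximizer of $H$.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_j$ for coordinate vectors, and $u\vee a$ for the entrywise maximum. The symbol $\log$ has base 2, and $c,C$ denote positive absolute constants that may change between occurrences. For $u\in[\delta,1]^L$, define

$$Q(b,u):=\frac12\sum_j\Big(\frac{(y_j^\top b)^2}{u_j}+u_j\Big),\qquad \Phi(u):=\min_{b\in\mathcal M}Q(b,u),\qquad v(b):=|\mathcal Y^\top b|\vee\delta .$$

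Then $H(b)=Q(b,v(b))=\min_uQ(b,u)$, and one call $\mathrm{WLS}(1/u)$ evaluates $\Phi(u)$.

### 3.2 Algorithms

**Algorithm 1: IRLS.** Iterate $b_{k+1}\leftarrow\mathrm{WLS}(1/v(b_k))$.

**Algorithm 2: Multiscale Reweighting.** For $0<\epsilon\le1$, put $\gamma=\epsilon/L$ and $\theta=1/\lceil4L/\gamma^2\rceil$. Let $I$ be the least integer with $\theta^I<\delta$. The set $\mathcal N_i(u)$ consists of $u\vee\theta^i$ and all $u'\in[\delta,1]^L$ such that

- $u'\vee\theta^i=u\vee\theta^i$;
- every entry of $u'$ that is at most $\theta^i$ is a multiple of $\theta^{i+2}$;
- at most $\lceil\sqrt L\rceil$ entries of $u'$ lie in $(\theta^{i+2},\theta^i]$.

Start from $u=v(b_0)$ and repeat these steps.

1. *Scan.* For $i=0,\dots,I-1$ in turn, replace $u$ by a minimizer of $\Phi$ over $\mathcal N_i(u)$ if this strictly decreases $\Phi$.
2. *Test.* Compute $b=\mathrm{WLS}(1/u)$ and $v=v(b)$. If $|v_j/u_j-1|\le\gamma$ for all $j$, return $b$.
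3. *Move.* Otherwise set $u_j\leftarrow v_j$ for one index $j$ that fails the test.

## 4 Theoretical Analysis

We first settle the worst-case rate of IRLS (§4.1) and then turn to arbitrary weights (§4.2). All proofs are in the appendix.

### 4.1 The Rate of IRLS

**Theorem 1.** *On every smooth compact $\mathcal M$, Algorithm 1 satisfies*

$$\min_{1\le k\le K}\|\operatorname{rgrad}H(b_k)\|\le\sqrt{\frac{2\|\mathcal Y\|^2\,\big(H(b_0)-\min_{\mathcal M}H\big)}{\delta K}} .$$

For constant $L$, this gives $O(1/(\delta\epsilon^2))$ iterations. Both exponents are attained simultaneously.

**Theorem 2.** *There are absolute constants $L,D,c,C$ with the following property. For all $\delta,\epsilon\in(0,c]$, there are a smooth closed curve $\mathcal M\subset\mathbb S^{D-1}$ of curvature at most $C$ and a point $b_0\in\mathcal M$ such that Algorithm 1, with data $y_j=e_j$, satisfies*

$$\|\operatorname{rgrad}H(b_k)\|>\epsilon\qquad\text{for all }k\le \frac{c}{\delta\epsilon^2}.$$

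*With other absolute constants, the same holds for a disjoint union of two such curves and a dataset that has at least 99% inliers and satisfies the recovery condition of [OR², Theorem 1].*

*Remark 2.* In the example, two residuals of size about $3\delta$ oscillate and keep the gradient large. The other residuals follow a path whose squared displacement after $j$ steps is of order $j$. The quadratic penalty for jumping ahead therefore outweighs the gain in the objective, and the global solver advances by exactly one step. In the two-curve version, the ground truth and $b_0$ lie on different curves.

### 4.2 Arbitrary Reweighting Methods

**Theorem 3.** *For all integers $K,S\ge1$, there is an integer*

$$L\le C\,S\,(S+\log K)\,K^{1/S}$$

*such that the following holds with $D=L+2$, $y_j=e_j$ and any $\delta\le C^{-S}/(K\log 2K)$. There are a point $b_0$, an accuracy*

$$\epsilon\ \ge\ \max\Big\{c\sqrt{\log2K},\ \ C^{-S}\sqrt{\frac{H(b_0)}{\delta K}}\Big\},$$

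*and a random manifold $\mathcal M\ni b_0$ diffeomorphic to a sphere, with a fixed tie-breaking rule, such that every reweighting method making $K$ calls outputs an $\epsilon$-solution with probability at most $1/(4K)$.*

For fixed $S$, this matches Theorem 1 up to a constant factor for every $K$, using $O(K^{1/S}\log 2K)$ points. All residuals on these manifolds are at least $\delta$, so $H$ is exactly the $\ell^1$ objective there.

The number of points in such a bound must grow with $K$, as the next result shows.

**Theorem 4.** *On every smooth compact $\mathcal M$ and for $0<\epsilon\le1$, Algorithm 2 returns an $\epsilon$-solution after at most $\big(2L\epsilon^{-1}\log(2/\delta)\big)^{C\sqrt L}$ calls.*

**Corollary 5.** *Fix $\epsilon\in(0,1]$, let $L$ be sufficiently large, and let $2^{-L}\le\delta\le2^{-\sqrt L}$. Let $K^*$ be the least number of calls with which a reweighting method finds an $\epsilon$-solution, with probability at least $1/2$, on every instance with at most $L$ points. Then*

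$$2^{c\sqrt L}\le K^*\le2^{C\sqrt L\log L}.$$

*Remark 3.* The square root balances two costs. A hard instance for $K$ calls uses about $\log K$ scales of residuals, and each scale needs about $\log K$ residuals so that its configuration cannot be guessed.

## 5 Conclusion and Discussion

In the generality of [OR²], the IRLS rate can be made independent of the manifold, but its dependence on $\delta$ and $\epsilon$ cannot be improved. Other weights can help greatly when there are very few points, and they give no worst-case gain when the number of points is unrestricted.

These results have limits. The manifolds are built for the purpose, so we obtain no lower bound for the essential manifold or for $\mathbb{SO}(3)$. Those of Theorem 3 have no uniform curvature bound and no inliers, and they match Theorem 1 at one accuracy for each $K$ and $S$. Algorithm 2 establishes a complexity bound and is not meant for practical use. We leave open the factor $\log L$ in Corollary 5 and the optimal complexity under bounded curvature.

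## References

[OR²] Anonymous. Outlier-robust orthogonal regression on manifolds. Manuscript under review.

H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). *J. Optim. Theory Appl.*, 2024.

P. Antonante, V. Tzoumas, H. Yang, and L. Carlone. Outlier-robust estimation: Hardness, minimally tuned algorithms, and applications. arXiv:2007.15109, 2020.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

M. Black and A. Rangarajan. On the unification of line processes, outlier rejection, and robust statistics with applications in early vision. *IJCV*, 1996.

I. Caragiannis, A. Fanelli, N. Gravin, and A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. arXiv:1104.2690, 2011.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

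T.-J. Chin, Z. Cai, and F. Neumann. Robust fitting in computer vision: Easy or hard? arXiv:1802.06464, 2018.

S. Gratton and P. Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: A simple proof. arXiv:2601.15970, 2026.

C. Kümmerle, T. Masak, and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

G. Lerman, K. Li, T. Maunu, and T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533, 2025.

L. Peng and R. Vidal. Block coordinate descent on smooth manifolds. arXiv:2305.14744, 2023.

A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. *STOC*, 2008.

H. Yang, P. Antonante, V. Tzoumas, and L. Carlone. Graduated non-convexity for robust spatial perception. *IEEE Robot. Autom. Lett.*, 2020.

## A Proofs

Auxiliary notation is local to each subsection. Both constructions use the map $\operatorname{lift}(x)=(x,\sqrt{1-\|x\|^2})$. On $\|x\|\le1/2$, it is a smooth embedding into the sphere, has bounded second derivative, and stretches tangent vectors by a factor between 1 and 2.

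### A.1 Proof of Theorem 1

**Lemma 6.** *Let $u\in[\delta,1]^L$, $b=\mathrm{WLS}(1/u)$ and $v=v(b)$. Then*

$$\|\operatorname{rgrad}H(b)\|^2\le\|\mathcal Y\|^2\sum_j(v_j/u_j-1)^2 .$$

*Moreover, replacing $u_j$ by $v_j$ decreases $Q(b,u)$ by at least $(u_j-v_j)^2/(2u_j)$.*

*Proof.* Let $r=\mathcal Y^\top b$. We have $\nabla H(b)=\sum_j(r_j/v_j)y_j$, while $\sum_j(r_j/u_j)y_j$ is normal to $\mathcal M$ by optimality of $b$. Since $|r_j|\le v_j$, the coefficients differ by at most $|1-v_j/u_j|$. This proves the first claim.

The decrease in the second claim equals $\frac12(u_j-v_j)\big(1-r_j^2/(u_jv_j)\big)$. If $v_j=|r_j|$, this is the stated quantity. Otherwise $|r_j|<v_j=\delta\le u_j$, and it is at least that quantity. □

Apply the lemma with $u=v(b_k)\ge\delta$. It gives

$$H(b_k)=Q(b_k,u)\ge Q(b_{k+1},u)\ge H(b_{k+1})+\frac{\delta}{2\|\mathcal Y\|^2}\|\operatorname{rgrad}H(b_{k+1})\|^2 .$$

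Summing over $k<K$ proves Theorem 1. □

### A.2 Proof of Theorem 2

Assouad's embedding theorem, applied to the real line, provides absolute constants $A,d_0$ and a map $\phi:\mathbb R\to\mathbb R^{d_0}$ with

$$|s-t|\le\|\phi(s)-\phi(t)\|^2\le A|s-t| .$$

**Lemma 7.** *For $d=d_0+2$, there are points $p_0,p_1,\ldots\in\mathbb R^d$ with*

$$\|p_t\|^2\le Ct,\qquad\|p_{t+1}-p_t\|^2\le1.01,\qquad\|p_{t+j}-p_t\|^2\ge1.98j\quad(j\ge2).$$

*Proof.* Let $\bar\phi$ interpolate $\phi$ linearly between multiples of $m=\lceil1600A\rceil$. Its unit increments have squared norm at most $A/m$, and $\|\bar\phi-\phi\|\le\sqrt{Am}$. Hence $\|\bar\phi(t+j)-\bar\phi(t)\|\ge\sqrt j/2$ for $j\ge16Am$.

Let $\psi$ traverse a plane circle at unit speed, with radius so large that $\|\psi(t+j)-\psi(t)\|^2\ge0.99j^2$ for $0\le j\le16Am$. Take $p_t=(\psi(t),4\bar\phi(t))$, translated so that $p_0=0$. □

Below, $\delta$ and $\epsilon$ are smaller than a suitable absolute constant. We first build a bounded curve in Euclidean space and rescale it at the end. For residuals $r$ and positive $u$, write

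$$q(r,u)=\frac12\sum_i\Big(\frac{r_i^2}{u_i}+u_i\Big)=\sum_ir_i+\sum_i\frac{(r_i-u_i)^2}{2u_i}.$$

**The large residuals.** Put $\omega^2=100\delta\epsilon^2$ and $T=2\lfloor c/\omega^2\rfloor$. For $c$ small enough, all the vectors

$$z_t=(\mathbf 1+\omega p_t,\ \mathbf 1-\omega p_t,\ 1-1.5\omega^2t),\qquad0\le t<T,$$

lie in $[0.99,1.01]^{2d+1}$. Direct substitution gives

$$q(z_{t+j},z_t)-q(z_t,z_t)=-1.5\omega^2j+\omega^2\sum_i\frac{(p_{t+j,i}-p_{t,i})^2}{1-\omega^2p_{t,i}^2}+\frac{(1.5\omega^2j)^2}{2(1-1.5\omega^2t)}.\tag{3}$$

By Lemma 7, this is nonnegative for $j\le0$ and for $j\ge2$. For $j=1$, it is at most $-0.4\omega^2=-40\delta\epsilon^2$.

**The small residuals.** Put $\nu_t=(-1)^t\epsilon$, and let $\Lambda_t\subset\mathbb R^2$ be the line $\alpha^\top x=6\delta$ with $\alpha=(1-\nu_t,1+\nu_t)$. Define

$$x^{t}=(3\delta,3\delta)\quad(t\text{ even}),\qquad x^t=\frac{3\delta}{1+\epsilon^2}(1+\epsilon,1-\epsilon)\quad(t\text{ odd}).$$

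On such a line, $\frac12\sum_ix_i^2/u_i$ has minimum $18\delta^2/\sum_i\alpha_i^2u_i$, attained only at the point with $x_i\propto\alpha_iu_i$. Thus for $u=x^t$, the minimizer on $\Lambda_{t+1}$ is $x^{t+1}$.

For even $t$, the minimum values on the two lines are equal. For odd $t$, they are $3\delta/\big(1\pm2\epsilon^2/(1+\epsilon^2)\big)$. In both cases they differ by at most $13\delta\epsilon^2$.

**The curve.** Fix a smooth regular 1-periodic plane curve $g=(g_1,g_2)$ with $g(\tau)=(\tau,0)$ for $|\tau|\le1/4$ and $g(\tau)\ne0$ for $\tau\notin\mathbb Z$. Fix a smooth bump $\varphi\ge0$ that is supported in $[-3/4,3/4]$ and whose integer translates sum to one. For $\tau\in\mathbb R/T\mathbb Z$, set

$$z(\tau)=\sum_{t=0}^{T-1}\varphi(\tau-t)z_t,\qquad\nu(\tau)=\sum_{t=0}^{T-1}\varphi(\tau-t)\nu_t,$$

$$x(\tau)=(3\delta+g_2+\nu g_1)(1,1)+g_1(1,-1).$$

The curve is $\big(x(\tau),z(\tau),\cos(2\pi\tau/T),\sin(2\pi\tau/T)\big)$, and its first $2d+3$ coordinates are the residuals. The last two coordinates make it injective. Its norm and its first two derivatives are bounded by absolute constants, and $\|x'\|\ge c$. It is therefore embedded and has bounded curvature.

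**The iterates.** On the piece $|\tau-t|\le1/4$, we have $z=z_t$, and $x$ runs through a segment of $\Lambda_t$ containing $x^t$. Away from these pieces, $\|x\|\ge c$.

Suppose the current residual vector is $u=(x^t,z_t)$ with $t\le T-2$. Its entries exceed $\delta$, so IRLS minimizes $q(\cdot,u)$ over the curve. Away from the pieces, the cost is at least $c/\delta$, which exceeds $q(u,u)\le C$. Among the pieces, (3) and $40>13$ show that piece $t+1$ is strictly best. The next residual vector is therefore $(x^{t+1},z_{t+1})$.

Starting from $(x^0,z_0)$, IRLS thus visits all $T$ pieces in order. At each iterate, $|dH/d\tau|=2\epsilon$.

Now multiply the curve and $\delta$ by a small absolute constant, which preserves the dynamics, and apply lift. The curvature stays bounded, and the first $T$ iterates have gradient norm at least $c\epsilon$. Renaming $\delta$ and $\epsilon$ proves the first assertion.

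**Adding a ground truth.** Let $\Gamma\subset\mathbb S^{D-1}$ be the curve just built, with $M=2d+3$ data points. Map it into $\mathbb S^D$ by $b\mapsto(b/4,\sqrt{15}/4)$, and divide $\delta$ by 4. Add $N$ copies of $e_{D+1}$ to the data. Add to the manifold the great circle through the orthonormal vectors

$$b^*=\frac{e_1+\dots+e_M}{\sqrt M},\qquad s=\frac{e_1-e_2}{4\sqrt2}+\frac{\sqrt{15}}4e_{D+1}.$$

The two curves are disjoint, since coordinate $D$ is positive on the first and zero on the second. The new data points are the inliers for $b^*$, and the old ones are the outliers.

The new residuals are constant on the first curve. On the circle, the first two residuals have norm at least $c$, so the cost there is at least $c/\delta$. For constant $N$ and small $\delta$, the iterates and their gradient norms are therefore unchanged.

The recovery condition of [OR², Theorem 1] is

$$\frac{M^2}{N^2}\big[(c_{\rm out,max}-c_{\rm out,min})^2+\bar\eta_{\rm out}^2\big]+\gamma_{\rm in}^2<c_{\rm in}^2 .$$

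By the definitions in [OR², §4.1], the bracket is at most $1+(1+(D+1)/M)^2$. Since every inlier equals $e_{D+1}$, the same definitions give

$$c_{\rm in}=\inf_{b\ne\pm b^*}\frac{|b_{D+1}|}{\sin\angle(b,b^*)}\ge\frac{\sqrt{15}}4,\qquad\gamma_{\rm in}\le\sup_b\operatorname{dist}\big(e_{D+1},\,T_b\mathcal M+\mathbb Rb\big)\le\frac14 .$$

The condition therefore holds for a sufficiently large absolute constant $N\ge99M$. □

### A.3 Proof of Theorem 3

Put $\lambda=2^{12}$, $\rho=\lambda^{-2}$ and $\beta=1/400$. Let $m\ge2$ be the least integer such that $k=\lambda^{m-1}$ satisfies $k^S\ge4K$. Then $k^S\le4K\lambda^S$. Put $n=\lceil24\ln(2k^S)\rceil$.

**A counter.** We use disjoint *blocks* of $n$ coordinates, with ranks $0,\dots,m(S-1)$. There are $k$ blocks of each rank divisible by $m$, and one block of every other rank. A block of rank $e$ has *size* $\delta\lambda^e$. Let $P\le2nkS$ be the total number of coordinates, and let $\alpha_j$ be the size of the block containing coordinate $j$.

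Let the word $W_0$ list the blocks of rank 0. To form $W_i$, concatenate the following for each of the $k$ blocks $\ell$ of rank $im$:

$$W_{i-1},\quad\text{then the blocks of ranks }(i-1)m+1,\dots,im-1,\quad\text{then }\ell .$$

Write $W_{S-1}=(\ell_1,\dots,\ell_T)$, and let $a_t$ be the size of $\ell_t$. A step $t$ whose rank is divisible by $m$ *releases* all earlier steps of smaller rank that have not yet been released. Let $R_t$ be the set of steps it releases, with $R_t=\emptyset$ at other ranks. Put $\Sigma=n\sum_ta_t$.

**Lemma 8.** *The counter has the following properties.*

1. $k^S\le T\le2k^S$, *and* $a_{t+1}\le\lambda a_t$.
2. *If $s<t$ and $\ell_s=\ell_t$, then $s$ is released by a step strictly between $s$ and $t$.*
3. $\sum_{s\in R_t}a_s\le3a_t/\lambda$.
4. $\Sigma\le n\delta K\lambda^{2S}/512$.

*Proof.* The lengths satisfy $|W_0|=k$ and $|W_i|=k(|W_{i-1}|+m)$, so $1\le T/k^S\le1+m/(k-1)\le2$. Each $W_i$ starts at rank 0 and ends at rank $im$, so the rank never rises by more than one. This proves part 1.

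Between two uses of a block there is a step of higher rank divisible by $m$, which proves part 2.

Consequently, the steps in $R_t$ use distinct blocks. Their total size is at most $a_t\big(\frac1{\lambda-1}+\frac{k}{\lambda^m-1}\big)\le3a_t/\lambda$, which proves part 3.

All steps except the $k$ of top rank are released exactly once. Hence $\sum_ta_t\le k\delta(k\lambda)^{S-1}+(3/\lambda)\sum_ta_t$. It follows that $\Sigma\le2n\delta k^S\lambda^{S-1}$, which gives part 4. □

The hypothesis on $\delta$, with $C$ large enough, thus ensures $\Sigma\le1/512$.

**A random potential.** Draw independent uniform *keys* $\pi_1,\dots,\pi_T\in\{\pm1\}^n$. For $\xi\in[-2,2]^P$, let $d_t(\xi)=\|\xi_{\ell_t}-\pi_t\|^2\in[0,9n]$. For $t<T$, define

$$E_t=a_t\Big(d_t-\frac n{32}\Big)+\rho a_{t+1}d_{t+1}-(1+\rho)\sum_{s\in R_t}a_sd_s .$$

The first term rewards matching key $t$, the second attracts toward key $t+1$, and the third frees blocks for reuse. By Lemma 8, $|E_t-a_t(d_t-n/32)|\le28na_t/\lambda\le na_t/64$. Therefore

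$$d_t\le\frac n{64}\ \Rightarrow\ E_t\le0,\qquad\qquad d_t\ge\frac n{16}\ \Rightarrow\ E_t\ge\frac{n\delta}{64}.\tag{4}$$

For $1\le t<T$, let $\psi_t(\tau)$ be smooth and nondecreasing, equal to 0 for $\tau\le t$ and to 1 for $\tau\ge t+1$. Set $\psi_0\equiv1$ and $\psi_T\equiv\psi_\infty\equiv0$. With $\eta=n\delta/200$, define

$$G(\xi,\tau)=\rho a_1d_1+\sum_{t<T}\psi_t(\tau)E_t-\eta\tau,\qquad|\tau|\le2T .$$

Let $s'$ be the step that releases $s$, or $\infty$ if there is none. The coefficient of $d_s$ in $G$ is

$$a_s\big[\rho(\psi_{s-1}-\psi_{s'})+(\psi_s-\psi_{s'})\big]\in[0,(1+\rho)a_s].$$

Let $t=t(\tau)$ be $\lfloor\tau\rfloor$ clipped to $[1,T]$. This coefficient vanishes if $s>t+1$ or $s'<t$. By part 2 of Lemma 8, the remaining steps $s\le t$ use distinct blocks, and $\ell_{t+1}\ne\ell_t$ when $t<T$. Thus each block carries at most two terms. Block $\ell_t$ carries only $d_t$, whose coefficient is at least $\rho a_t$. These observations give

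$$|\partial G/\partial\xi_j|\le13\alpha_j,\qquad|G|\le10\Sigma.\tag{5}$$

**The manifold.** Fix a smooth even convex function $\chi$ that vanishes on $[-1,1]$ and has $\chi(2)=1$. Put $\Omega=\chi(\tau/T)+\sum_j\chi(\xi_j)$. The set

$$\{(\xi,\tau,\zeta):\Omega+\zeta^2=1\}$$

is the smooth boundary of a compact convex body, so it is diffeomorphic to a sphere. On this set define

$$F=\beta G+\Sigma\zeta,\qquad x_j=\alpha_j(3+\xi_j),\qquad z=\frac{200\Sigma+F-\sum_jx_j}{P},$$

$$b=\operatorname{lift}(x,\ z\mathbf 1_P,\ \kappa\tau),\qquad\kappa=\beta\eta/\sqrt n .$$

The first $L=2P$ coordinates are the residuals. Note that $L\le4nkS$ obeys the bound in the theorem.

Since $|F|\le2\Sigma$ and $0\le\sum_jx_j\le5\Sigma$, we have

$$193\Sigma\le Pz\le202\Sigma.\tag{6}$$

All residuals are therefore at least $\delta$, and $H=200\Sigma+F$. The argument of lift has norm at most $203\Sigma\le1/2$. From $b$ one smoothly recovers $\xi$, $\tau$, $F$ and then $\zeta$. Hence the image $\mathcal M$ is an embedded sphere in $\mathbb S^{L+1}$.

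Let $b_0$ correspond to $(\xi,\tau,\zeta)=(0,0,-1)$. It does not depend on the keys, because $d_1(0)=n$. By (5), $H(b_0)\le200\Sigma$, and $H(b)\le H(b_0)$ implies $\zeta<0$. On the half where $\zeta<0$, we use the chart $(\xi,\tau)$, in which

$$F=\beta G-\Sigma\sqrt{1-\Omega}.$$

**Lemma 9 (Large gradients).** *At a point with $\zeta<0$, we have $\|\operatorname{rgrad}H\|\ge\beta\rho\sqrt n/18$, unless $\tau>T$ and $d_T\le n/64$.*

*Proof.* Every tangent vector satisfies $\sqrt P|\dot z|\le\|\dot x\|+|\dot F|/\sqrt n$. Hence

$$\|\dot b\|\le2\big(2\|\dot x\|+|\dot F|/\sqrt n+\kappa|\dot\tau|\big).$$

Let $t=t(\tau)$. Suppose first that $d_t>n/64$. Take $\dot\xi_{\ell_t}=\pi_t-\xi_{\ell_t}$, with all other chart coordinates fixed. Convexity and $\chi(\pm1)=0$ give $\dot\Omega\le0$, so $-\dot F\ge2\beta\rho a_td_t>0$. Therefore

$$\|\dot x\|=a_t\sqrt{d_t}\le\frac{4|\dot F|}{\beta\rho\sqrt n}.$$

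Suppose instead that $d_t\le n/64$ and $\tau\le T$. Take $\dot\tau=1$ and $\dot\xi=0$. Again $\dot\Omega\le0$, and (4) gives $-\dot F\ge\beta\eta=\kappa\sqrt n$.

In both cases $|\dot H|/\|\dot b\|=|\dot F|/\|\dot b\|\ge\beta\rho\sqrt n/18$. □

Say that a sign vector $s\in\{\pm1\}^P$ *misses* key $t$ if $s_{\ell_t}$ differs from $\pi_t$ in at least $n/4$ places. The next lemma shows that a global solve amounts to a single guess at the keys.

**Lemma 10 (Limited progress).** *Every $w\ge0$ determines a sign vector $s(w)$, without reference to the keys, with the following property. If $1\le t_0\le T/2$ is an integer and $s(w)$ misses all keys $t\ge t_0$, then some minimizer in (2) has $\tau\le t_0+1$.*

*Proof.* First let $w>0$. The cost is $\sum_{j\le P}w_jx_j^2+Wz^2$, where $W=\sum_{j>P}w_j$.

Every minimizer has $\zeta<0$. Indeed, if $\zeta>0$, changing its sign lowers $z$. If $\zeta=0$, multiply $(\xi,\tau)$ by $1-\iota$ for small $\iota>0$. Then $\Omega\le1-\iota$ by convexity, so we may take $\zeta\le-\sqrt\iota$. This lowers the cost by order $\sqrt\iota$, while all other changes are $O(\iota)$.

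Stationarity in $\xi_j$ now reads

$$w_j\alpha_j(3+\xi_j)=\frac{Wz}{P}\Big(1-\frac{\beta}{\alpha_j}\frac{\partial G}{\partial\xi_j}-\frac{\Sigma\chi'(\xi_j)}{2\alpha_j\sqrt{1-\Omega}}\Big).$$

Put $\mu=200\Sigma W/P^2$. By (6), $0.965\mu\le Wz/P\le1.01\mu$. By (5), the middle term in the parentheses has absolute value at most $0.05$. Using the sign of $\chi'$, we obtain

$$\xi_j>\tfrac12\ \Rightarrow\ 3.5\,w_j\alpha_j\le1.01\cdot1.05\,\mu\ \Rightarrow\ 3w_j\alpha_j<\mu,$$

$$\xi_j<-\tfrac12\ \Rightarrow\ 2.5\,w_j\alpha_j\ge0.965\cdot0.95\,\mu\ \Rightarrow\ 3w_j\alpha_j>\mu .$$

Set $s_j(w)=1$ if $3w_j\alpha_j\le\mu$, and $s_j(w)=-1$ otherwise. Then $s_j\xi_j\ge-1/2$ at every minimizer. Each missed key therefore has $d_t\ge n/16$, and (4) gives $E_t\ge n\delta/64$ for $t_0\le t<T$.

Suppose that a minimizer has $\tau\ge t_0+1$, and let $J=\min(\lfloor\tau\rfloor,T)-t_0\ge1$. Since $t_0\le T/2$ and $\tau\le2T$, we have $\tau-t_0\le3J$. Thus

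$$G(\xi,\tau)-G(\xi,t_0)\ge J\Big(\frac{n\delta}{64}-3\eta\Big)>0 .$$

Also $\Omega(\xi,t_0)\le\Omega(\xi,\tau)$. Replacing $\tau$ by $t_0$ therefore lowers $z$ and leaves $x$ unchanged, a contradiction.

If $w$ has a zero entry, note that $s(w+\iota\mathbf 1)$ is constant for small $\iota>0$, since its entries are decided by inequalities affine in $\iota$. Define $s(w)$ to be this vector. Any limit point, as $\iota\to0$, of minimizers for $w+\iota\mathbf 1$ is a minimizer for $w$ with $\tau\le t_0+1$. □

**Completing the proof.** Let the oracle break ties by the smallest $\tau$, and then lexicographically. Fix a method and its random bits.

Consider a *truncated run*, in which call $i$ is answered by minimizing over $\mathcal M\cap\{\tau\le2i\}$ with the same tie-breaking. This set depends only on $\pi_1,\dots,\pi_{2i}$. Hence the $i$-th query $w^i$ is independent of the keys $t\ge2i-1$. Since $T\ge4K$, the output $\hat b$ is independent of $\pi_T$. For $j\le P$, let $\hat s_j$ be the sign of $\hat b_j-3\alpha_j$, with ties assigned $+1$.

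By Hoeffding's inequality, a sign vector independent of a key fails to miss it with probability at most $e^{-n/8}\le T^{-3}$. So, except with probability $(KT+1)T^{-3}\le1/(4K)$, both of the following hold:

- for every $i\le K$, the vector $s(w^i)$ misses all keys $t\ge2i-1$;
- the vector $\hat s$ misses key $T$.

On this event, induction on $i$ and Lemma 10 with $t_0=2i-1$ show that the true run coincides with the truncated run. If its output lies on $\mathcal M$ and has $H(\hat b)\le H(b_0)$, then $\zeta<0$ and $d_T\ge n/4$. By Lemma 9, the output is not an $\epsilon$-solution for $\epsilon=\beta\rho\sqrt n/36$.

Finally, $n\ge\log2K$, and Lemma 8 gives $H(b_0)\le200\Sigma\le n\delta K\lambda^{2S}$. These yield the two stated bounds on $\epsilon$. □

### A.4 Proofs of Theorem 4 and Corollary 5

**Correctness.** When the test succeeds, Lemma 6 and $\|\mathcal Y\|\le\sqrt L$ give $\|\operatorname{rgrad}H(b)\|\le L\gamma=\epsilon$. Neither scans nor moves increase $\Phi$, so $H(b)\le\Phi(u)\le\Phi(v(b_0))\le H(b_0)$.

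**Progress at each scale.** Say that a move has *level* $i$ if $\theta^{i+1}<\max(u_j,v_j)\le\theta^i$. Then $0\le i<I$. Since $|v_j/u_j-1|>\gamma$ and $\gamma\le1$, Lemma 6 shows that the move decreases $\Phi$ by at least

$$\frac{(u_j-v_j)^2}{2u_j}\ge\frac{\gamma^2}{4}\max(u_j,v_j)\ge\frac{\gamma^2\theta^{i+1}}4 .$$

Let $\mu_i(u)$ be the minimum of $\Phi$ over $\mathcal N_i(u)$. It depends only on $u\vee\theta^i$, which is preserved by scan stages $i,i+1,\dots$. Hence $\Phi(u)\le\mu_i(u)$ for all $i$ at the end of every scan.

A move of level at least $i$ also preserves $u\vee\theta^i$, and it lowers $\Phi$. Stages $0,\dots,i$ of the next scan then change nothing. So $u\vee\theta^i$ and $\mu_i$ stay fixed until a move of level below $i$ occurs.

At the end of a scan, let $n_i$ count the moves of level $i$ since the last move of level below $i$, or since the start if there was none. We have shown that

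$$\Phi(u)\le\mu_i(u)-n_i\gamma^2\theta^{i+1}/4.\tag{7}$$

The vector $(n_0,\dots,n_{I-1})$ increases lexicographically from scan to scan, so it never repeats.

**Counting the vectors.** The definition of $Q$ gives

$$\Phi(u')\le\Phi(u)+\tfrac12\|u'-u\|_1\qquad\text{whenever }u'\ge u.\tag{8}$$

Taking $u'=u\vee\theta^i$ and using (7) yields $n_i\le2L/(\gamma^2\theta)\le\theta^{-2}$.

Suppose that at most $\lceil\sqrt L\rceil$ entries of $u$ lie in $(\theta^{i+2},\theta^i]$. Round every entry that is at most $\theta^i$ up to a multiple of $\theta^{i+2}$. The result belongs to $\mathcal N_i(u)$, so (8) gives

$$\mu_i(u)\le\Phi(u)+L\theta^{i+2}/2\le\Phi(u)+\gamma^2\theta^{i+1}/8 .$$

By (7), this forces $n_i=0$. Each entry of $u$ lies in at most two of the intervals $(\theta^{i+2},\theta^i]$. Consequently, at most $2\sqrt L$ of the $n_i$ are nonzero.

There are therefore at most $(1+I\theta^{-2})^{2\sqrt L}$ scans. Each scan and its test use at most $2+I\big(1+(1+L\theta^{-2})^{\lceil\sqrt L\rceil}\big)$ calls. Since $\theta^{-1}\le5L^3/\epsilon^2$ and $I\le\log(2/\delta)$, Theorem 4 follows. □

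**Corollary 5.** The upper bound follows from Theorem 4 and $\delta\ge2^{-L}$. For the lower bound, apply Theorem 3 with $S=\lfloor c'\sqrt L\rfloor$ and $K=2^S$, where $c'$ is a small absolute constant. The instance has at most $L$ points, every $\delta\le2^{-\sqrt L}$ is admissible, and the accuracy in Theorem 3 exceeds 1 for large $L$. By averaging, every method with $K$ calls succeeds with probability below $1/2$ on some fixed manifold. □
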